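# Model averaging, maximal risk, and ungrouped regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen (2014) showed that, under homoskedasticity, nested Mallows averaging dominates least squares when the regressors enter in groups of at least four. We ask how much can be lost by ignoring this rule. In the same local asymptotic framework, we show that the loss is bounded uniformly in the number of models. Under homoskedasticity, the risk of Mallows averaging exceeds that of least squares by at most $8\sigma^2$, for all coefficients and every fixed ordering and grouping. If the last group has $k>4$ members, the excess is at most $15\sigma^2/(k-4)$, and the order $1/k$ is sharp. With heteroskedasticity-robust penalties, the excess is at most a universal multiple of the largest eigenvalue of the standardized covariance matrix. For ungrouped homoskedastic regressions, multiplying the Mallows penalty by $\tau\in[1,2]$ gives a maximal excess of exact order $\sigma^2\min\{(2-\tau)^{-1/2},M^{1/3}\}$, where $M+1$ is the number of models. With normal homoskedastic errors, a uniform bound for Mallows averaging holds in finite samples once there are three residual degrees of freedom.

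**Keywords.** Averaging, shrinkage, minimax risk, isotonic regression.

**JEL classification.** C13.

## 1. Introduction

An averaging estimator is usually offered as a replacement for least squares on the full model, so it matters how much worse it can be. Hansen (2014) gave a condition under which it is never worse. With homoskedastic errors, the Mallows averaging estimator of Hansen (2007) has smaller asymptotic risk than least squares if successive nested models differ by four or more regressors. Under heteroskedasticity, the required group size increases with the ratio of the largest to the smallest conditional variance.

Lags and series terms, however, are commonly added one at a time. Hansen's simulations show that averaging can then lose to least squares. This paper asks how large that loss can become. A single ungrouped regressor produces a positive loss at some coefficient values, so one might expect many such regressors to produce a large loss.

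We find that the losses do not accumulate. Under homoskedasticity, the asymptotic risk of Mallows averaging with $K$ regressors never exceeds $(K+8)\sigma^2$, while that of least squares is $K\sigma^2$. With heteroskedasticity-robust penalties, a bound free of dimension holds for every positive definite covariance matrix, without any restriction on group sizes or on the variance ratio.

The reason is that nonnegative weights group the regressors automatically. The estimator pools adjacent regressors and applies a Stein rule within each pool. Only small pools are harmful. Their expected number can be large, but only if they are spread over widely separated signal levels, and at high signal levels there is little shrinkage.

This separates two ingredients of Hansen's condition. Under homoskedasticity, his condition requires the marginal penalty for a group of size $k$ to be at most $2(k-2)\sigma^2$. For penalties that are a fixed multiple $\tau<2$ of $k\sigma^2$, violating it has a bounded cost. At $\tau=2$ the cost without grouping diverges, at the cube root of the number of models.

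Our analysis is confined to nested models whose order is fixed before the data are seen. We do not determine the best constants. Apart from Section 7, the risks are limits with $K$ fixed, and it is the bounds on these limits that are uniform in $K$.

The paper draws on several literatures. Zhang, Ullah, and Zhao (2016) gave finite sample dominance conditions of the same type as Hansen's. Nested Mallows averaging is the monotone modulation estimator of Beran and Dümbgen (1998), who computed it by isotonic regression. Chen, Klusowski, and Tan (2023) used the same reduction and derived a homoskedastic risk formula from Stein's lemma; see also Peng (2024). Our Lemma 1 restates these facts and Hansen's Theorem 2, and is not new. Tibshirani and Rosset (2019) bounded the cost of estimating the weight when there are two models. Meyer and Woodroofe (2000) obtained a cube-root bound for the degrees of freedom of isotonic regression.

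The available oracle inequalities do not answer our question, because their remainders diverge with the number of models $M$. In our units, the remainder in Peng, Li, and Yang (2025, Theorem 1) is at least of order $\log M$ times the square root of the oracle risk. The remainder in Peng (2026, Theorem 2), which holds for all mean vectors, is of order $M$. These results do cover sub-Gaussian errors in finite samples, which ours do not.

The closest result free of dimension is due to Bellec and Yang (2020). They showed that $Q$-aggregation of ordered smoothers comes within a constant of the best single smoother under homoskedastic normal errors. That estimator adds a second penalty to the Mallows criterion, and their theorem does not apply to Mallows averaging. Our proofs borrow the idea of ordered processes from Kneip (1994) and Cao and Golubev (2006), and the description of an isotonic fit through an argmax process from Groeneboom (1985).

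Section 2 describes the model and Section 3 its asymptotic risk. Section 4 bounds the maximal risk. Section 5 gives explicit constants under homoskedasticity. Section 6 compares grouped and ungrouped averaging, and Section 7 treats finite samples. Section 8 concludes. All proofs are in the Appendix. Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line, and $|\cdot|$ is the Euclidean norm.

## 2. Regression model and averaging estimator

The model is $y_i=\mathbf x_i'\beta+e_i$ with $E(\mathbf x_ie_i)=0$, for $i=1,\dots,n$. The $K$ regressors are divided into ordered groups $0,1,\dots,M$ of sizes $k_0\ge0$ and $k_1,\dots,k_M\ge1$. Model $m$ contains groups $0$ through $m$ and has $K_m$ regressors. We call the regressors *ungrouped* when $k_1=\dots=k_M=1$.

Let $\widehat\beta_m$ be the least-squares estimate from model $m$, padded with zeros, and let $\widehat{\mathbf e}_m$ be its residual vector. Thus $\widehat\beta_M=\widehat\beta_{\rm LS}$. The averaging estimator is $\widehat\beta_A=\sum_m\widehat w_m\widehat\beta_m$, where the weights minimize

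$$\Big|\sum_{m=0}^Mw_m\widehat{\mathbf e}_m\Big|^2+2\sum_{m=0}^Mw_m\widetilde T_m$$

over the unit simplex. We use the conditions of Hansen (2014).

**Assumption 1.**

(a) The data are i.i.d. with finite fourth moments. Alternatively, they are strictly stationary and ergodic with finite moments of some order above four, and $e_i$ has mean zero given current and past regressors and past errors.

(b) $Q=E(\mathbf x_i\mathbf x_i')$ and $\Omega=E(\mathbf x_i\mathbf x_i'e_i^2)$ are positive definite.

(c) $\widetilde T_m\to_pT_m$, and $t_m=T_m-T_{m-1}>0$ for $m\ge1$.

(d) The coefficients on group $m$ satisfy $\sqrt n\beta_m\to\delta_m$ for $m\ge1$.

Let $S_m$ be the first $K_m$ columns of $I_K$, and define

$$P_m=S_m(S_m'QS_m)^{-1}S_m',\qquad D_m=\operatorname{tr}(P_m\Omega),\qquad d_m=D_m-D_{m-1},$$

$$\bar\lambda=\lambda_{\max}(Q^{-1/2}\Omega Q^{-1/2}).$$

The Mallows penalty is $\widetilde T_m=s^2K_m$ with $s^2=|\widehat{\mathbf e}_M|^2/(n-K)$. It gives $t_m=\sigma^2k_m$, where $\sigma^2=Ee_i^2$. The robust penalty of Liu and Okui (2013) estimates $D_m$ and gives $t_m=d_m$. By homoskedasticity we mean $\Omega=\sigma^2Q$, in which case $d_m=\sigma^2k_m$ and $\bar\lambda=\sigma^2$.

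## 3. Asymptotic risk

If $\sqrt n(\widetilde\beta-\beta)\to_d\psi$, the asymptotic trimmed risk of $\widetilde\beta$ is $R(\widetilde\beta)=E(\psi'Q\psi)$. We study

$$\Delta=R(\widehat\beta_A)-R(\widehat\beta_{\rm LS}),\qquad\overline\Delta=\sup_\delta\Delta .$$

Set $\delta_0=0$ and let $Z\sim N(0,Q^{-1}\Omega Q^{-1})$ be the limit of $\sqrt n(\widehat\beta_{\rm LS}-\beta)$. The matrices $Q^{1/2}(P_m-P_{m-1})Q^{1/2}$ are mutually orthogonal projections. Write them as $G_mG_m'$, where $G_m$ has $k_m$ orthonormal columns, and put $Y_m=G_m'Q^{1/2}(Z+\delta)$. Stacking over $m=1,\dots,M$,

$$Y=\theta+\xi,\qquad\xi\sim N(0,\Sigma),\qquad0<\Sigma\le\bar\lambda I,\qquad E|\xi_m|^2=d_m .$$

As $\delta$ varies, $\theta$ ranges over all of $\mathbb R^{K-k_0}$. Under homoskedasticity, $\Sigma=\sigma^2I$.

In this notation, Theorem 1 of Hansen (2014) states that

$$\sqrt nQ^{1/2}(\widehat\beta_A-\beta)\to_dQ^{1/2}Z-\sum_ma_mG_mY_m,$$

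where $(a_1,\dots,a_M)$ minimizes

$$\sum_{m=1}^M\big(a_m^2|Y_m|^2-2a_mt_m\big)\quad\text{subject to}\quad0\le a_1\le\dots\le a_M\le1. \tag{1}$$

Here $a_m=w_0+\dots+w_{m-1}$ is the total weight on the models that omit group $m$. Consequently

$$\Delta=E\sum_m\big(a_m^2|Y_m|^2-2a_m\xi_m'Y_m\big). \tag{2}$$

For an interval of groups $B=(i,j]=\{i+1,\dots,j\}$, let $Y_B$ be the corresponding subvector and $\Sigma_B$ its covariance matrix. For scalar sequences such as $t_m$, $d_m$, and $k_m$, the subscript $B$ denotes the sum over $B$. Define

$$\rho(B)=\frac{|Y_B|^2}{t_B},\qquad\widehat\rho_m=\min_{i<m}\max_{j\ge m}\rho((i,j]). \tag{3}$$

Then $\widehat\rho_1\ge\dots\ge\widehat\rho_M$ are the slopes of the least concave majorant of the points $(t_{(0,j]},|Y_{(0,j]}|^2)$, $j=0,\dots,M$ (Robertson, Wright, and Dykstra (1988, Chapter 1)). We call a maximal interval on which $\widehat\rho_m$ is constant a *pool*. On a pool $B$ the common value is $\rho(B)$. The pool is *active* if $\rho(B)>1$.

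**Lemma 1.** *Under Assumption 1, almost surely $a_m=\min\{1,1/\widehat\rho_m\}$ and*

$$\sum_ma_m^2|Y_m|^2\le\sum_ma_mt_m. \tag{4}$$

*Furthermore,*

$$\Delta=E\sum_m\big(a_m^2|Y_m|^2-2a_md_m\big)+4\Gamma, \tag{5}$$

*where*

$$\Gamma=E\sum_{B\text{ active}}\frac{\gamma(B)}{\rho(B)},\qquad\gamma(B)=\frac{Y_B'\Sigma_BY_B}{|Y_B|^2}.$$

The term $4\Gamma$ arises because the weights are estimated. Each pool contributes at most $\bar\lambda$ to $\Gamma$, so $\Gamma\le M\bar\lambda$. The next section replaces this bound by one that does not involve $M$.

## 4. Maximal risk

Let $H=E\sum_ma_mt_m$. This measures the total amount of shrinkage.

**Theorem 1.** *Under Assumption 1,*

$$\Gamma\le C\big(\bar\lambda+\bar\lambda^{2/3}H^{1/3}\big).$$

The cost of estimating the weights thus grows at most as the cube root of the amount of shrinkage. Theorem 1 requires no relation between the penalties and $\Omega$. The benefit from shrinkage is linear in $H$, provided that the penalties are not too large.

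**Assumption 2.** For some $\tau\in[1,2]$ and all $m$, $T_M-T_m\le\tau(D_M-D_m)$.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$\overline\Delta\le C\bar\lambda\min\big\{(2-\tau)^{-1/2},\,(K-k_0)^{1/3}\big\}.$$

The robust penalty satisfies Assumption 2 with $\tau=1$. If $E(e_i^2|\mathbf x_i)\ge\underline\sigma^2$, then $\Omega\ge\underline\sigma^2Q$ and $d_m\ge\underline\sigma^2k_m$. For the Mallows penalty we may then take $\tau=\sigma^2/\underline\sigma^2$, when this is at most 2.

**Corollary 1.** *Under Assumption 1, the following hold for every grouping.*

*(a) With the robust penalty, $\overline\Delta\le C\bar\lambda$.*

*(b) With the Mallows penalty, if $E(e_i^2|\mathbf x_i)\ge\underline\sigma^2>\sigma^2/2$, then $\overline\Delta\le C\bar\lambda(2-\sigma^2/\underline\sigma^2)^{-1/2}$.*

The risk of least squares is the sum of the $K$ eigenvalues of $Q^{-1/2}\Omega Q^{-1/2}$. Part (a) says that averaging adds at most a fixed multiple of the largest one. The corresponding dominance result, Corollary 4 of Hansen (2014), needs a finite variance ratio $r$ and groups of size at least $4r$. Part (a) needs neither.

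The rate in Theorem 2 cannot be improved.

**Theorem 3.** *Suppose that Assumption 1 holds, the errors are homoskedastic, the regressors are ungrouped, and $t_m=\tau\sigma^2$ with $\tau\in[1,2]$. Then*

$$\overline\Delta\ge c\,\sigma^2\min\big\{(2-\tau)^{-1/2},\,M^{1/3}\big\}.$$

The nonnegativity of the weights is essential for Theorem 2. Suppose that, in the setting of Theorem 3, the constraint in (1) is relaxed to $a_m\in[0,1]$. The problem then separates across regressors. The maximal excess becomes $M$ times its value for one regressor, which is positive by Theorem 3.

## 5. Homoskedasticity

Suppose that $\Omega=\sigma^2Q$ and $t_m=\tau\sigma^2k_m$, and normalize $\sigma^2=1$. Then (5) becomes $\Delta=Eq$, where

$$q=\sum_{B\text{ active}}\frac{4-(2-\tau)k_B}{\rho(B)}+\sum_{B\text{ inactive}}\big(|Y_B|^2-2k_B\big). \tag{6}$$

For the Mallows penalty, $\tau=1$, the only positive terms come from active pools of one, two, or three regressors. Grouping in fours rules these out. Counting them instead gives explicit bounds.

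**Theorem 4.** *Suppose that Assumption 1 holds, the errors are homoskedastic, and the Mallows penalty is used.*

*(a) For every $M$ and every grouping, $\overline\Delta\le8\sigma^2$.*

*(b) If $k_M=k>4$, then $\overline\Delta\le15\sigma^2/(k-4)$, whatever the sizes of the other groups.*

*(c) If $k_M=k>4$, $M>k$, and $k_{M-k}=\dots=k_{M-1}=1$, then $\overline\Delta\ge c\sigma^2/k$.*

Part (b) offers an alternative to grouping all of the regressors. One may place a single large group last and leave the rest ungrouped. If the final group consists of fifty dummy variables, for example, the maximal excess is below $\sigma^2/3$, however many regressors precede it. Part (c) shows that the rate in (b) is exact.

## 6. Comparison with grouped averaging

So far the benchmark has been least squares. Theorem 1 also limits what grouping can achieve at a given value of the coefficients.

**Theorem 5.** *Suppose that Assumption 1 holds with $t_m=d_m$. Let $\widetilde\beta$ be either an average of $\widehat\beta_0,\dots,\widehat\beta_M$ with fixed weights in the unit simplex, or a penalized averaging estimator satisfying Assumption 1(c) on a fixed subset of the models that includes model $M$. Let $g=\max\{0,R(\widehat\beta_{\rm LS})-R(\widetilde\beta)\}$. Then, for every $\delta$,*

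$$R(\widehat\beta_A)\le R(\widetilde\beta)+C\big(\bar\lambda+\bar\lambda^{2/3}g^{1/3}\big).$$

The competitors include the infeasible best fixed weights, averaging over groups of four, and the positive-part James–Stein estimator. If any of them gains $g$ over least squares, and $g/\bar\lambda$ is large, then ungrouped averaging secures all but a fraction of order $(\bar\lambda/g)^{2/3}$ of that gain.

The remainder depends on the gain rather than on the level of the risk. This matters when $g$ is small relative to $R(\widehat\beta_{\rm LS})$. If the best fixed weights gain only a vanishing fraction of the risk, least squares is itself asymptotically optimal in the usual ratio sense. That criterion then cannot tell whether averaging helps, while Theorem 5 still can.

## 7. Finite sample risk

In the normal regression model, the bound is uniform in $n$ and $K$ jointly, even though the variance is estimated.

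**Theorem 6.** *Let $\mathbf y=\mathbf X\beta+\mathbf e$, where $\mathbf X$ is fixed with rank $K$, $\mathbf e\sim N(0,\sigma^2I_n)$, and $n-K\ge3$. For every grouping and every $\beta$, the Mallows averaging estimator with $\widetilde T_m=s^2K_m$ satisfies*

$$E|\mathbf X(\widehat\beta_A-\beta)|^2\le(K+C)\sigma^2 .$$

Least squares has risk $K\sigma^2$, which is the minimax value. Ungrouped Mallows averaging is therefore minimax up to a universal additive constant. This is so even when $K=n-3$ and $s^2$ is inconsistent.

## 8. Conclusion

Grouping regressors in fours makes homoskedastic Mallows averaging dominate least squares, but it lowers the maximal asymptotic risk by at most $8\sigma^2$. With robust penalties, the cost of not grouping remains bounded by a multiple of $\bar\lambda$ under general heteroskedasticity. As the number of models grows, the more important safeguard is to keep the penalty below twice its unbiased value.

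We do not expect the constant 8 to be sharp, and finding the best constant is an open problem. It would also be useful to know whether Theorem 6 holds without normality.

## Appendix

Dividing $Y$ by $\bar\lambda^{1/2}$ and the penalties by $\bar\lambda$ leaves the weights unchanged. We therefore set $\bar\lambda=1$ throughout. Under homoskedasticity this means $\Sigma=I$.

**Proof of Lemma 1.** Define $a_m=\min\{1,1/\widehat\rho_m\}$. For $v\in(0,1)$, let

$$U(v)=\#\{m:a_m\le v\}=\#\{m:\widehat\rho_m\ge1/v\}.$$

The concave majorant passes through the point indexed by $U(v)$ and has a supporting line of slope $1/v$ there. Hence

$$U(v)\text{ maximizes }\ |Y_{(0,j]}|^2-t_{(0,j]}/v\ \text{ over }j=0,\dots,M. \tag{7}$$

At any feasible $(b_1,\dots,b_M)$, the criterion (1) equals

$$2\int_0^1\sum_{m:\,b_m>v}\big(v|Y_m|^2-t_m\big)\,dv.$$

Each set $\{m:b_m>v\}$ has the form $(j,M]$. By (7), the choice $b=a$ minimizes the integrand for every $v$. The criterion is almost surely strictly convex, so $a$ is the unique solution.

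The two sides of (4) agree on an active pool. On an inactive pool, $a_m=1$ and $|Y_B|^2\le t_B$. This proves (4).

By (3), $\widehat\rho_m^{1/2}$ is a minimum of maxima of Lipschitz functions of $Y$. Hence $a_m^{1/2}=1/\max\{1,\widehat\rho_m^{1/2}\}$ and $a_m$ are bounded and Lipschitz. Exclude the closed null set on which some $\rho(B)$ equals 1 or two distinct intervals have the same $\rho$. Elsewhere the pools, and whether they are active, are locally constant. On an inactive pool $\nabla a_m=0$. On an active pool $B$, the weight $a_m=t_B/|Y_B|^2$ depends only on $Y_B$, and

$$\frac{\partial a_m}{\partial Y_B}=-\frac{2Y_B}{\rho(B)|Y_B|^2}. \tag{8}$$

Gaussian integration by parts (Stein (1981)) gives

$$E\sum_ma_m\xi_m'Y_m=E\sum_ma_md_m-2\Gamma. \tag{9}$$

Substituting in (2) yields (5). □

The proof of Theorem 1 uses two published inequalities. The first is a case of Móricz (1976, Theorem 1). Let $A_m$ be random variables, with arbitrary dependence, and let $\mu_m>0$. Suppose that

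$$EA_B^4\le\kappa\mu_B^2\quad\text{for every interval }B. \tag{10}$$

Then $E\max_JA_J^4\le C\kappa\mu_B^2$, where $J$ ranges over the initial subintervals of $B$. By reversal, the same holds for terminal subintervals.

The second is the Gaussian Poincaré inequality in $L^1$, due to Maurey and Pisier (Pisier (1986, Theorem 2.2)). For Lipschitz $f$,

$$E|f(Y)-Ef(Y)|\le(\pi/2)^{1/2}E|\Sigma^{1/2}\nabla f(Y)|. \tag{11}$$

The next lemma is a standard bound for ordered processes, which we prove in the form needed here.

**Lemma 2.** *Assume (10). Let $j\in\{0,\dots,M\}$ be fixed, let $U$ be any random index in this set, and put $I=(\min(j,U),\max(j,U)]$. Then $E|A_I|\le C_\kappa(E\mu_I)^{1/2}$, where $C_\kappa$ depends only on $\kappa$.*

**Proof.** Let $N(z)$ be the maximum of $|A_J|$ over intervals $J$ of the form $(j,l]$ or $(l,j]$ with $\mu_J\le z$, including the empty interval. By Móricz's inequality, $EN(z)^4\le C\kappa z^2$. Distinguishing the cases $\mu_I\le z$ and $2^lz<\mu_I\le2^{l+1}z$, we have

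$$|A_I|\le N(z)+\frac{\mu_I}{\sqrt z}+\sum_{l\ge0}\big(N(2^{l+1}z)-2^l\sqrt z\big)_+ .$$

Since $(x-b)_+\le x^4/b^3$ for $x\ge0$ and $b>0$, the $l$th summand has mean at most $C\kappa2^{-l}\sqrt z$. Take expectations and set $z=E\mu_I$. If $E\mu_I=0$, then $I$ is almost surely empty and the claim is trivial. □

**Proof of Theorem 1.** We first bound $\Gamma$ by the variability of the weights. We then use (11) to bound that variability by $\Gamma$ itself.

Put $\mu_m=E|Y_m|^2=|\theta_m|^2+d_m$, and define

$$A_m=\xi_m'Y_m-d_m=\theta_m'\xi_m+|\xi_m|^2-d_m,$$

$$A_m^*=|Y_m|^2-\mu_m=2\theta_m'\xi_m+|\xi_m|^2-d_m .$$

Since $\Sigma\le I$, we have $E(\theta_B'\xi_B)^4\le3|\theta_B|^4$ and

$$E(|\xi_B|^2-d_B)^4=12(\operatorname{tr}\Sigma_B^2)^2+48\operatorname{tr}\Sigma_B^4\le60d_B^2 .$$

Thus both sequences satisfy (10) with a universal $\kappa$.

Let $\widetilde Y$ be an independent copy of $Y$, with weights $\widetilde a_m$ and indices $\widetilde U(v)$. Let $I(v)$ be the interval between $U(v)$ and $\widetilde U(v)$. It consists of those $m$ for which exactly one of $a_m$ and $\widetilde a_m$ exceeds $v$. By (9) and $E(\widetilde a_mA_m)=0$,

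$$2\Gamma=E\sum_m(\widetilde a_m-a_m)A_m\le\int_0^1E|A_{I(v)}|\,dv\le C\int_0^1\big(E\mu_{I(v)}\big)^{1/2}dv. \tag{12}$$

The first inequality uses $a_m=\int_0^1\mathbf 1(a_m>v)\,dv$. The second applies Lemma 2 conditionally on $\widetilde Y$, followed by Jensen's inequality.

We next remove $\theta$ from this bound. Fix $v$ and suppress it from the notation. On the event $U<\widetilde U$, (7) gives $|Y_I|^2\le t_I/v$, and so $\mu_I\le t_I/v+|A_I^*|$. Exchanging $Y$ and $\widetilde Y$ does not change $I$. Using this symmetry and then Lemma 2 as before,

$$E\mu_I=2E\big[\mu_I\mathbf 1(U<\widetilde U)\big]\le Et_I/v+2E|A_I^*|\le Et_I/v+C(E\mu_I)^{1/2}.$$

Solving this quadratic inequality gives $(E\mu_I)^{1/2}\le C+(Et_I/v)^{1/2}$. By the Cauchy–Schwarz inequality,

$$\Big(\int_0^1\big(Et_{I(v)}/v\big)^{1/2}dv\Big)^2\le\int_0^1\frac{dv}{\sqrt v}\int_0^1\frac{Et_{I(v)}}{\sqrt v}\,dv=4V,$$

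where

$$V=\sum_mt_mE\big|a_m^{1/2}-\widetilde a_m^{1/2}\big|.$$

Thus (12) implies

$$\Gamma\le C(1+V^{1/2}). \tag{13}$$

By (8), if $m$ lies in an active pool $B$, then

$$\big|\Sigma^{1/2}\nabla a_m^{1/2}\big|=\frac{\gamma(B)^{1/2}}{\rho(B)^{1/2}|Y_B|}=\frac1{\rho(B)}\Big(\frac{\gamma(B)}{t_B}\Big)^{1/2}.$$

On an inactive pool the gradient is zero. Applying (11) to each $a_m^{1/2}$, and then the Cauchy–Schwarz inequality,

$$V\le CE\sum_{B\text{ active}}\frac{(t_B\gamma(B))^{1/2}}{\rho(B)}\le C\Big(E\sum_{B\text{ active}}\frac{t_B}{\rho(B)}\Big)^{1/2}\Gamma^{1/2}\le C(H\Gamma)^{1/2}.$$

Together with (13), this gives $\Gamma\le C(1+(H\Gamma)^{1/4})$. Since $\Gamma\le M$ is finite, either $\Gamma\le2C$ or $\Gamma\le(2C)^{4/3}H^{1/3}$. □

**Proof of Theorem 2.** Since $a_m=w_0+\dots+w_{m-1}$ with nonnegative weights, Assumption 2 gives

$$\sum_ma_mt_m=\sum_mw_m(T_M-T_m)\le\tau\sum_mw_m(D_M-D_m)=\tau\sum_ma_md_m .$$

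By (4), (5), and Theorem 1,

$$\Delta\le H-\frac{2H}\tau+4\Gamma\le-\frac{2-\tau}2H+C(1+H^{1/3}). \tag{14}$$

For $\tau<2$, maximizing over $H\ge0$ gives $\Delta\le C(2-\tau)^{-1/2}$. In addition, $H\le T_M-T_0\le2(K-k_0)$, which gives $\Delta\le C(K-k_0)^{1/3}$. □

The lower bounds use the following observation.

**Lemma 3.** *Let $\Sigma=I$ and $M\ge2$. Deleting $Y_1$ and $t_1$ from problem (1)–(2) does not increase $\overline\Delta$.*

**Proof.** Fix $\xi$ and $\theta_2,\dots,\theta_M$, and let $|\theta_1|\to\infty$. By (3), the weights $a_2,\dots,a_M$ eventually equal those of the reduced problem, and $|a_1Y_1|\le t_1/|Y_1|\to0$. By (4), the sum in (2) is bounded in absolute value by $t_{(0,M]}+2t_{(0,M]}^{1/2}|\xi|$. Dominated convergence shows that $\Delta$ tends to its value in the reduced problem. □

**Proof of Theorem 3.** First take $M=1$ and $\theta=10$. By (6), $q\ge3/Y^2$ if $Y^2>\tau$, and $q\ge-2$ otherwise. Hence

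$$\Delta\ge\tfrac3{121}P(9\le Y\le11)-2P(Y\le\sqrt2)>0.01.$$

By Lemma 3, $\overline\Delta\ge0.01$ for every $M$.

Next let $J\ge1$ be an integer and put $L=1152J^2$. Consider $2LJ$ regressors, divided into $J$ consecutive segments of length $2L$. On segment $j$, choose $\theta_m$ so that $EY_m^2=b_j=5-j/J$. Then $3\le\theta_m^2<4$ and $\operatorname{var}(Y_m^2)\le18$.

Let $f_j$ be the value of $\tau\widehat\rho_m$ at the $L$th index of segment $j$. By (3), $f_j$ is at most the largest average of the $Y_m^2$ over intervals that start where segment $j$ starts and have length at least $L$. These averages have means at most $b_j$. Likewise, $f_j$ is at least the smallest average over intervals that end where segment $j$ ends and have length at least $L$. These have means at least $b_j$.

For partial sums $F_l$ of independent centered variables with variances at most 18, the Hájek–Rényi (1955) inequality gives

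$$P\Big(\max_{l\ge L}|F_l|/l\ge\varepsilon\Big)\le\frac{36}{L\varepsilon^2}.$$

Therefore

$$P\big(|f_j-b_j|\ge1/(2J)\big)\le288J^2/L=1/4.$$

The values $f_j$ with $|f_j-b_j|<1/(2J)$ are distinct and lie in $(3,6)$. They thus belong to distinct active pools, each with $\rho(B)\le6$. It follows that

$$E\sum_{B\text{ active}}\frac4{\rho(B)}\ge\frac46\cdot\frac{3J}4=\frac J2 .$$

The remaining part of the first sum in (6) is at least $-2LJ(2-\tau)$.

The inactive pools form a terminal interval. If its length is $l$, it contributes at least $-2l$ to (6), and the last $l$ values of $Y_m^2$ sum to at most $2l$. Since $Ee^{-Y_m^2/2}=2^{-1/2}e^{-\theta_m^2/4}$, Markov's inequality bounds the probability of this event by $(2^{-1/2}e^{1/4})^l\le0.91^l$. With $C_0=2\sum_{l\ge1}l\,0.91^l$, we obtain

$$\Delta\ge J/2-2304(2-\tau)J^3-C_0 .$$

Now let $z=\min\{(2-\tau)^{-1/2},M^{1/3}\}$ and $J=\lfloor z/96\rfloor$. Then $2LJ\le M$ and $2304(2-\tau)J^2\le1/4$. By Lemma 3 and the first paragraph,

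$$\overline\Delta\ge\max\{0.01,\,J/4-C_0\}\ge cz .\qquad\square$$

The explicit constants come from a density bound.

**Lemma 4.** *Let $X\sim N(\vartheta,I_k)$ with $k\in\{1,2,3\}$. Conditionally on $X/|X|$, the density of $|X|/\sqrt k$ at any $r\ge1$ is at most*

$$\sqrt{\frac k{2\pi}}\Big(1-\frac1{2r^2}\Big)^{-1}.$$

**Proof.** Given $X/|X|=u$, the density $p(s)$ of $|X|$ is proportional to $s^{k-1}\exp(-s^2/2+su'\vartheta)$ on $s>0$. Hence

$$\frac1{p(s)}=\int_{-s}^\infty\Big(1+\frac zs\Big)^{k-1}e^{-z^2/2+(u'\vartheta-s)z}dz\ge\int_{-s}^s\Big(1-\frac{z^2}{s^2}\Big)^{(k-1)/2}e^{-z^2/2}dz.$$

The inequality pairs $z$ with $-z$ and bounds the arithmetic mean below by the geometric mean.

Take $s=\sqrt k\,r$. For $k=2,3$, the exponent $(k-1)/2$ is at most 1, so the last integral is at least

$$\int_{-\infty}^\infty(1-z^2/s^2)e^{-z^2/2}dz=\sqrt{2\pi}\Big(1-\frac1{kr^2}\Big).$$

For $k=1$, with $\phi$ the standard normal density, it is at least $\sqrt{2\pi}(1-2\phi(r)/r)$. Here $2r\phi(r)\le2\phi(1)<1/2$.

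In each case $1/p(s)\ge\sqrt{2\pi}(1-1/(2r^2))$. The required density is $\sqrt k\,p(s)$. □

**Proof of Theorem 4.** Here $t_m=k_m$. For a fixed interval $B=(i,j]$ and a number $r>1$, define the events

$$\mathcal I_B=\{\rho((i,l])<\rho(B)\text{ for all }i<l<j\},$$

$$\mathcal O_B(r)=\{\rho((l,i])>r^2\text{ for all }l<i,\ \text{ and }\rho((j,l])<r^2\text{ for all }l>j\}.$$

A pool is a maximal linear piece of the concave majorant. Thus, almost surely, if $B$ is an active pool then $\mathcal I_B$ and $\mathcal O_B(\rho(B)^{1/2})$ both occur.

The event $\mathcal I_B$ depends only on the direction of $Y_B$. The events $\mathcal O_B(r)$ depend only on the groups outside $B$, which are independent of $Y_B$. Condition on that direction and on those groups. For $k_B\le3$, Lemma 4 gives

$$E\frac{\mathbf 1(B\text{ is an active pool})}{\rho(B)}\le\sqrt{\frac{k_B}{2\pi}}\int_1^\infty\frac{P(\mathcal I_B\cap\mathcal O_B(r))}{r^2-1/2}\,dr. \tag{15}$$

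We claim that, for each $r$, each size $h$, and each value of $Y$,

$$\#\{B:k_B=h,\ \mathcal I_B\cap\mathcal O_B(r)\text{ occurs}\}\le2. \tag{16}$$

To see this, put $W_l=|Y_{(0,l]}|^2-r^2k_{(0,l]}$. On $\mathcal O_B(r)$ we have $W_l<W_i$ for $l<i$, and $W_l<W_j$ for $l>j$. On $\mathcal I_B$, for $i<l<j$,

$$W_l-W_i<k_{(i,l]}\big(\rho(B)-r^2\big)\le\max\{0,W_j-W_i\}.$$

So every maximizer of $W$ equals $i$ or $j$. Fix one maximizer. At most two intervals of size $h$ have it as an endpoint, which proves (16).

*Part (a).* Discard the nonpositive terms of (6), and apply (15) and (16). This gives $\Delta\le b$, where

$$b=2\sum_{h=1}^3(4-h)\sqrt{\frac h{2\pi}}\int_1^\infty\frac{dr}{r^2-1/2}=\frac2{\sqrt\pi}\big(3+2\sqrt2+\sqrt3\big)\log(1+\sqrt2)<7.53 .$$

*Part (b).* An interval $B=(i,j]$ with $k_B\le3$ now has $j<M$. On $\mathcal O_B(r)$, (3) gives $\widehat\rho_M\le\rho((j,M])<r^2$, so that $r>a_M^{-1/2}$. The bound in (16) therefore improves to $2\cdot\mathbf 1(r>a_M^{-1/2})$. For $r_0\ge1$, a change of scale shows that

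$$\int_{r_0}^\infty\frac{dr}{r^2-1/2}\le\frac1{r_0}\int_1^\infty\frac{dr}{r^2-1/2}.$$

Hence the positive terms of (6) have total expectation at most $bEa_M^{1/2}$.

The pool containing group $M$ contributes at most $-(k-4)a_M$. This is immediate if it is active. If it is inactive, then $a_M=1$ and its contribution is at most $-k$. Consequently

$$\Delta\le E\big[ba_M^{1/2}-(k-4)a_M\big]\le\frac{b^2}{4(k-4)}<\frac{15}{k-4}.$$

*Part (c).* By Lemma 3 we may take $M=k+1$, so that $Y$ has $2k$ coordinates. Let $A=100$, and choose $\theta$ with

$$|\theta_m|/\sqrt{k_m}=A(101k+1-m).$$

The observed value $|Y_m|/\sqrt{k_m}$ differs from this by at most $\zeta_m=|\xi_m|/\sqrt{k_m}$. Note that $E\zeta_m^2=1$ and $E\zeta_m^6\le15$. The event $\mathcal F=\{\max_m\zeta_m\le Ak\}$ therefore fails with probability at most $30A^{-6}k^{-5}$.

On $\mathcal F$, every $\rho(B)^{1/2}$ lies in $[99Ak,102Ak]$. If $N$ is the number of pools, (6) then gives

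$$q\ge\frac{4N}{(102Ak)^2}-\frac{2k}{(99Ak)^2}.$$

Outside $\mathcal F$ we use $q\ge-4k$.

Fix $m\le k$. Suppose that $\zeta_i<A|i-m-\frac12|$ for all $i$. Then every value $|Y_i|/\sqrt{k_i}$ with $i\le m$ exceeds every such value with $i>m$, and by (3) a pool ends at $m$. By Markov's inequality, this supposition fails with probability at most

$$A^{-2}\sum_{l\in\mathbb Z}(l-\tfrac12)^{-2}=\pi^2/A^2.$$

Thus $E(N\mathbf 1_{\mathcal F})\ge0.9k$, and

$$\Delta\ge\Big(\frac{3.6}{102^2}-\frac2{99^2}\Big)\frac1{A^2k}-\frac{120}{A^6k^4}\ge\frac{10^{-8}}k.\qquad\square$$

**Proof of Theorem 5.** Let $g^*$ be minus the expected minimum of (1). Since the zero vector is feasible, $g^*\ge0$. By (4), $g^*\ge H$.

The limiting cumulative weights $b_m$ of $\widetilde\beta$ are feasible in (1). Moreover,

$$R(\widetilde\beta)-R(\widehat\beta_{\rm LS})\ge E\sum_m\big(b_m^2|Y_m|^2-2b_md_m\big)\ge-g^*.$$

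For fixed weights the first inequality is an equality. For estimated weights it follows from Lemma 1, applied to the merged groups, because their $\Gamma$ is nonnegative. The second inequality uses $t_m=d_m$.

Hence $g^*=g+h$ with $h\ge0$. By (5) and Theorem 1,

$$\Delta\le-g^*+C\big(1+(g^*)^{1/3}\big)\le-g+C(1+g^{1/3})+(Ch^{1/3}-h).$$

The last term is bounded above by a universal constant, and $-g\le R(\widetilde\beta)-R(\widehat\beta_{\rm LS})$. □

**Proof of Theorem 6.** Set $\sigma^2=1$. Let $Y_m$ be the coordinates of $\mathbf y$ in an orthonormal basis for the part of model $m$ orthogonal to model $m-1$. Then $Y\sim N(\theta,I)$, and $Y$ is independent of $s^2$.

Up to terms free of the weights, the sample criterion is exactly (1) with $t_m=s^2k_m$ (Hansen (2014, Lemma 1)). The exact risk difference is (2), and $d_m=k_m$. Lemma 1 and Theorem 1 are statements about this Gaussian problem, so they apply conditionally on $s^2$. Averaging over $s^2$ and using Jensen's inequality,

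$$\Delta\le H-2E\sum_ma_mk_m+C(1+H^{1/3}),\qquad H=E\sum_ms^2a_mk_m .$$

By (3), $a_m=\min\{1,s^2/f_m\}$, where $f_m$ depends only on $Y$. Given $Y$, the ratio $a_m/s^2$ is thus nonincreasing in $s^2$. It has nonpositive covariance with $s^2$ under the size-biased distribution of $s^2$. Since $Es^2=1$, this says that

$$E(s^2a_m|Y)\le E(s^4)\,E(a_m|Y)=\Big(1+\frac2{n-K}\Big)E(a_m|Y)\le\frac53E(a_m|Y).$$

Therefore $H\le\frac53E\sum_ma_mk_m$. It follows that $\Delta\le-H/5+C(1+H^{1/3})$, which is bounded above by a universal constant. □

## References

Bellec, P. C. and D. Yang (2020), "The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers." *Proceedings of the 37th International Conference on Machine Learning*.

Beran, R. and L. Dümbgen (1998), "Modulation of estimators and confidence sets." *Annals of Statistics*, 26, 1826–1856.

Cao, Y. and Y. Golubev (2006), "On oracle inequalities related to smoothing splines." *Mathematical Methods of Statistics*, 15, 398–414.

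Chen, X., J. M. Klusowski, and Y. S. Tan (2023), "Error reduction from stacked regressions." arXiv:2309.09880.

Groeneboom, P. (1985), "Estimating a monotone density." In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 539–555.

Hájek, J. and A. Rényi (1955), "Generalization of an inequality of Kolmogorov." *Acta Mathematica Academiae Scientiarum Hungaricae*, 6, 281–283.

Hansen, B. E. (2007), "Least squares model averaging." *Econometrica*, 75, 1175–1189.

Hansen, B. E. (2014), "Model averaging, asymptotic risk, and regressor groups." *Quantitative Economics*, 5, 495–530.

Kneip, A. (1994), "Ordered linear smoothers." *Annals of Statistics*, 22, 835–866.

Liu, Q. and R. Okui (2013), "Heteroscedasticity-robust $C_p$ model averaging." *Econometrics Journal*, 16, 463–472.

Meyer, M. and M. Woodroofe (2000), "On the degrees of freedom in shape-restricted regression." *Annals of Statistics*, 28, 1083–1104.

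Móricz, F. (1976), "Moment inequalities and the strong laws of large numbers." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 35, 299–314.

Peng, J. (2024), "Model averaging: A shrinkage perspective." arXiv:2309.14596.

Peng, J. (2026), "Optimal rates for aggregation of affine estimators." arXiv:2609.07166.

Peng, J., Y. Li, and Y. Yang (2025), "On optimality of Mallows model averaging." *Journal of the American Statistical Association*, 120; arXiv:2309.13239.

Pisier, G. (1986), "Probabilistic methods in the geometry of Banach spaces." In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241, Springer.

Robertson, T., F. T. Wright, and R. L. Dykstra (1988), *Order Restricted Statistical Inference*. Wiley.

Stein, C. M. (1981), "Estimation of the mean of a multivariate normal distribution." *Annals of Statistics*, 9, 1135–1151.

Tibshirani, R. J. and S. Rosset (2019), "Excess optimism: How biased is the apparent error of an estimator tuned by SURE?" *Journal of the American Statistical Association*, 114, 697–712.

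Zhang, X., A. Ullah, and S. Zhao (2016), "On the dominance of Mallows model averaging estimator over ordinary least squares estimator." *Economics Letters*, 142, 69–73.
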